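# Bandits in several metric spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Lipschitz bandit problem, a single metric says which arms have similar payoffs. We study payoffs governed by $k$ metrics on the same set of arms. The expected payoff is $\sum_i\phi_i f_i$, where each $\phi_i$ is a known bounded feature and each $f_i$ is an unknown bounded function, Lipschitz in the $i$-th metric. No relation among the metrics is assumed. The model contains Lipschitz bandits, linear bandits, and additive models on arbitrary sets of arms. Kleinberg, Slivkins and Upfal asked for a common generalization of the first two.

For every fixed $k$ and $\varepsilon>0$, if each metric has covering dimension at most $d$, we obtain regret $O(T^{(d+1)/(d+2)+\varepsilon})$, even against an oblivious adversary. Up to $\varepsilon$, this is the exponent for one metric. For additive payoffs on a compact set of arms, the optimal exponent with instance-dependent constants is determined by the largest of the $k$ max-min-covering dimensions, whenever that number is positive and finite.

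These results follow from a theorem on experimental design. When feature vectors are bounded and have at most $k$ nonzero entries, and the parameter is bounded, misspecification in an $n$-dimensional linear bandit is amplified by only $O(T^\varepsilon)$, in place of the usual $\sqrt n$. The constants depend on $k$ and $\varepsilon$, and we do not claim computational efficiency.

## 1 Introduction

A multi-armed bandit (MAB) algorithm plays one arm per round and sees the payoff of that arm alone. Its *regret* $R(T)$ is the expected amount by which it falls behind the best arm over $T$ rounds. When arms outnumber rounds, the algorithm needs some structure that lets it learn about arms it has never played. The two classical choices are a metric in which payoffs are Lipschitz, and a feature map in which they are linear.

Often there are several notions of similarity at once. An advertisement has a product, an image and a slogan. Each attribute has its own taxonomy and makes its own contribution to the click rate. If all combinations were available, one could vary an attribute while holding the others fixed. A real catalogue contains only some combinations, and no two ads need differ in just one attribute. The contributions are then confounded, since only their sum is observed.

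Formally, the algorithm is given a set of arms $X$, pseudometrics $\mathcal D_1,\dots,\mathcal D_k$ on $X$ of diameter at most $1$, and arbitrary functions $\phi_1,\dots,\phi_k:X\to[-1,1]$. Playing $x$ yields an independent payoff in $[0,1]$ with mean

$$\mu(x)=\sum_{i=1}^k\phi_i(x)f_i(x),\qquad |f_i|\le1,\qquad |f_i(x)-f_i(y)|\le\mathcal D_i(x,y), \tag{1}$$

where the $f_i$ are unknown. We call this the *multi-metric MAB problem*, and call it *additive* if all $\phi_i\equiv1$. The additive problem with $k=1$ is Lipschitz MAB. Taking all $\mathcal D_i\equiv0$ gives linear MAB in dimension $k$.

### 1.1 Prior work

For one metric of covering dimension $d$, a uniform mesh gives the regret exponent $\frac{d+1}{d+2}$ (Kleinberg, 2004; Kleinberg, Slivkins and Upfal, 2019). The latter paper, henceforth KSU, finds the best exponent for each metric space in terms of the max-min-covering dimension $\mathtt{MaxMinCOV}$, which we recall in Section 3. The notation $O_\mu$ allows a constant that depends on the instance.

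**Theorem 1.1 (KSU).** *Consider Lipschitz MAB on a compact metric space with $\mathtt{MaxMinCOV}=d$. For each $\gamma>\frac{d+1}{d+2}$, some algorithm has $R(T)=O_\mu(T^\gamma)$ on every instance. If $d>0$, this is impossible for $\gamma<\frac{d+1}{d+2}$.*

Among their open questions, KSU single out structures that subsume both Lipschitz and linear MAB. Additive payoffs have been treated when the arms form a cube. There, Cai and Pu (2022) show that the exponent is that of a single coordinate.

### 1.2 Initial observations

Suppose that each $\mathcal D_i$ has covering dimension $d$. Two existing techniques apply to an arbitrary set of arms.

First, an additive payoff is Lipschitz in $\sum_i\mathcal D_i$. This metric can have dimension $kd$, which gives the exponent $\frac{kd+1}{kd+2}$.

Second, one can replace each $f_i$ by a step function with cells of diameter $\delta$. The result is a linear bandit of dimension $n\approx\delta^{-d}$, misspecified by $O(\delta)$. The bound $\tilde O(\sqrt{nT}+\sqrt n\,\delta T)$ of Lattimore, Szepesvári and Weisz (2020) then gives the exponent $\frac12+\frac d4$, which is vacuous for $d\ge2$. For general features, the factor $\sqrt n$ is essentially unavoidable (Du et al., 2020; Lattimore et al., 2020).

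For five attributes of dimension two, the better of these techniques gives exponent $11/12$. A single attribute has exponent $3/4$.

### 1.3 Present scope

We ask three questions.

- **(Q1)** Can confounding make a sum of Lipschitz functions polynomially harder than its hardest summand?
- **(Q2)** Can an algorithm exploit benign instances, in which the near-optimal arms form a small set in each metric?
- **(Q3)** Step functions lead to sparse feature vectors. Is the factor $\sqrt n$ still necessary for such features?

### 1.4 Our contributions

**Worst-case regret.** For fixed $k$, the answer to (Q1) is no. Let $N_r(Y,\mathcal D)$ be the least number of sets of diameter at most $r$ that cover $Y$.

**Theorem 1.2.** *Consider the multi-metric MAB problem with $N_r(X,\mathcal D_i)\le c\,r^{-d}$ for all $i$ and $r\in(0,1]$. For each $\varepsilon>0$ there is an algorithm with*

$$R(T)\le C_{k,\varepsilon}\;c^{\frac1{d+2}}\;T^{\frac{d+1}{d+2}+\varepsilon}.$$

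*This holds even if an oblivious adversary chooses new functions $f_i$ in each round.*

**Optimality for each tuple of metrics.** In the additive case we match the lower bound for each individual tuple.

**Theorem 1.3.** *Consider the additive problem, with $X$ compact under $\sum_i\mathcal D_i$. Let $d=\max_i\mathtt{MaxMinCOV}(X,\mathcal D_i)$ be finite. For each $\gamma>\frac{d+1}{d+2}$, some algorithm has $R(T)=O_\mu(T^\gamma)$ on every instance. If $d>0$, this is impossible for $\gamma<\frac{d+1}{d+2}$.*

Thus the exponent can be read off from the metrics one at a time, however they are entangled.

**Benign instances.** We answer (Q2) for doubling metrics. Let $X_r=\{x:\sup\mu-\mu(x)\le r\}$.

**Theorem 1.4.** *Consider the multi-metric MAB problem with horizon $T$, where each $\mathcal D_i$ has doubling dimension at most $b$. For each $\varepsilon>0$ there is an algorithm with the following guarantee. If $N_r(X_r,\mathcal D_i)\le c\,r^{-z}$ for all $i$ and $r\in(0,1]$, then*

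$$R(T)\le C_{k,b,\varepsilon}\;c^{\frac1{z+2}}\;T^{\frac{z+1}{z+2}+\varepsilon}.$$

*The algorithm knows neither $c$ nor $z$.*

**Sparse features.** Call a map $\psi:X\to[-1,1]^n$ *$k$-sparse* if each $\psi(x)$ has at most $k$ nonzero entries. The next theorem answers (Q3) for fixed $k$ and horizons polynomial in $n$.

**Theorem 1.5.** *Let $\psi$ be a known $k$-sparse map. Let the mean payoffs $\mu_1,\dots,\mu_T$ be fixed in advance, with $\sup_x|\mu_t(x)-\langle\theta_t,\psi(x)\rangle|\le\delta$ for some $\theta_t\in[-1,1]^n$. For each $\varepsilon>0$ there is an algorithm, not depending on $\delta$, with*

$$R(T)\le C_{k,\varepsilon}\,T^\varepsilon\big(\sqrt{nT}+\delta T\big).$$

All of these upper bounds rest on the following theorem, which is our main technical contribution.

**Theorem 1.6 (stable designs).** *For every $k$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let $\psi:X\to[-1,1]^n$ be $k$-sparse, let $1\le|X|\le M$, and put $A=CM^\varepsilon$. Then there are a distribution $\pi$ on $X$ and real numbers $c(x,y)$ such that, for all $x,y\in X$:*

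1. $\big\|\psi(x)-\sum_{y}c(x,y)\psi(y)\big\|_1\le1/M$;
2. $\sum_y|c(x,y)|\le A$;
3. $|c(x,y)|\le An\,\pi(y)$;
4. $\sum_{x,y}c(x,y)^2\le An$.

Samples from $\pi$ therefore estimate the payoff of every arm with variance at most $A^2n$. The classical design of Kiefer and Wolfowitz (1960) already achieves variance $n$. What is new is property 2, which limits the bias caused by misspecification.

### 1.5 Discussion

**The technique.** Our coefficients come from weighted ridge regression on suitable subsets of arms. We write the regression projection as a sum of *interaction operators* $\Gamma_I$, one for each $I\subseteq\{1,\dots,k\}$. These satisfy an exact quadratic equation $\Gamma_I+\Gamma_I^2=Z_I$, where $Z_I$ involves only smaller index sets. On a well-mixing subset of arms, $Z_I$ has few non-negligible eigenvalues. We solve the equation by a power series away from those eigenvalues, and choose weights that spread out the remaining eigenvectors.

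**Limitations.** The constants grow very fast with $k$ and $1/\varepsilon$. For a single metric, or a purely linear model, known algorithms lose only logarithms where we lose $T^\varepsilon$. Our designs use an extremal subset and a Brouwer fixed point, so the algorithms are decision rules with no running-time guarantee.

**Map of the paper.** Sections 2 and 3 cover related work and definitions. Section 4 proves Theorem 1.6. Section 5 derives the regret bounds.

## 2 Related work

**Structured bandits.** Instance-dependent bounds for one metric are due to KSU and Bubeck et al. (2011); see Potfer and Perchet (2026) for a recent refinement. The exponent $z$ in Theorem 1.4 is a per-metric form of the near-optimality dimension of Bubeck et al. Additive models also appear in Gaussian process optimization (Kandasamy et al., 2015; Rolland et al., 2018). Dong and Yang (2023) study misspecification with a sparse *parameter*, whereas our parameter is dense and our *features* are sparse.

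Given the designs, our algorithms are standard. One is exponential weights with linear estimates (Auer et al., 2002; Dani et al., 2007; Bubeck et al., 2012). The other is phased elimination (Lattimore et al., 2020).

**Sparse matrices.** For incidence matrices of graphs, which have $k=2$, Schild, Rao and Srivastava (2018) show that the least-squares projection has polylogarithmic absolute row sums on average. This is the closest precedent for Theorem 1.6 that we know.

In a dense graph, one can also express an edge through a short cycle. That approach fails for $k\ge3$. In a random system with $n^{k/2-\Omega(1)}$ rows, every linear dependency involves polynomially many rows; see Guruswami et al. (2022) for this threshold over $\mathbb F_2$. Our representations may have large support, and it is their $\ell_1$ norm that is small.

We borrow three ideas. The trace argument from small-set expansion to few large eigenvalues is from Arora, Barak and Steurer (2015). The interaction operators are modeled on the decomposition of Efron and Stein (1981); Gur, Lifshitz and Liu (2022) develop an approximate version for high-dimensional expanders. Capping leverage scores by down-weighting a few rows is an idea of Cohen et al. (2015).

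## 3 Preliminaries

If round $t$ has mean payoff function $\mu_t$ and the algorithm plays $x_t$, then

$$R(T)=\sup_x\sum_{t\le T}\mu_t(x)-\mathbb E\sum_{t\le T}\mu_t(x_t).$$

Realized payoffs always lie in $[0,1]$. In Theorems 1.3 and 1.4, $\mu_t=\mu$ for all $t$.

**Dimensions.** The covering dimension is $\mathtt{COV}(Y)=\limsup_{r\to0}\log N_r(Y)/\log(1/r)$. Further,

$$\mathtt{MaxMinCOV}(X)=\sup_{\emptyset\ne Y\subseteq X}\ \inf\{\mathtt{COV}(U):U\text{ nonempty and open in }Y\}.$$

The doubling dimension is at most $b$ if every set can be covered by $2^b$ sets of at most half its diameter.

**From metrics to features.** Let $Y\subseteq X$ and $\delta>0$. For each $i$, partition $Y$ into $N_\delta(Y,\mathcal D_i)$ parts of diameter at most $\delta$, and create one coordinate per part. Let $\psi(x)$ have the entry $\phi_i(x)$ at the part of the $i$-th partition that contains $x$, for each $i$, and zeros elsewhere. Evaluating $f_i$ at one point of each part gives the following.

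**Fact 3.1.** *The map $\psi$ is $k$-sparse, with $n=\sum_iN_\delta(Y,\mathcal D_i)$. Each $\mu$ of the form (1) is within $k\delta$ of $\langle\theta,\psi(\cdot)\rangle$ on $Y$, for some $\theta\in[-1,1]^n$.*

**Matrices.** We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute row sum. Both are submultiplicative. Functions of symmetric matrices are defined through their eigenvalues. We put $[k]=\{1,\dots,k\}$.

## 4 Stable designs: proof of Theorem 1.6

It suffices to represent a sizable fraction of the arms.

**Lemma 4.1.** *For every $k$ and $\varepsilon\in(0,1]$ there are $C$ and $M_0$ such that the following holds. Let $\psi:X\to[-1,1]^n$ be $k$-sparse, with $1\le|X|\le M$ and $M\ge M_0$. Then there are $Y\subseteq X$ with $|Y|\ge\frac14M^{-\varepsilon}|X|$ and $c:Y\times X\to\mathbb R$ such that property 1 holds for each $x\in Y$, and*

$$\sum_y|c(x,y)|\le CM^\varepsilon,\qquad |c(x,y)|\le\frac{CM^\varepsilon n}{|X|},\qquad\sum_{x,y}c(x,y)^2\le kn.$$

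*Proof of Theorem 1.6.* We may assume $\varepsilon\le1$. We may also assume $M\ge M_0$, since raising $M$ to $M_0$ only changes $C$. Apply the lemma with $\varepsilon/3$, remove $Y$, and repeat on the remaining arms. The process ends after $L\le4M^{\varepsilon/3}\ln M+1$ steps. Each arm receives its coefficients at the step that removes it. Let $\pi$ be the average of the uniform distributions on the $L$ sets to which the lemma was applied. Then $|c(x,y)|\le CM^{\varepsilon/3}Ln\,\pi(y)$ and $\sum c(x,y)^2\le Lkn$. ∎

The rest of this section proves Lemma 4.1. Write

$$\psi(x)=\sum_{i=1}^k\phi_i(x)\,e_{j_i(x)},\qquad|\phi_i(x)|\le1,$$

padding with zero coefficients if necessary. An *$i$-cell* is a nonempty level set of $j_i$. There are at most $kn$ cells in all.

**Parameters.** We fix all exponents in advance. Put $\eta=2^{-k}\varepsilon$. Given $\zeta\in(0,1]$, set $\zeta_k=\zeta$ and define, for $j=k,\dots,2$,

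$$a_j=\Big\lceil\frac4{\eta\zeta_j}\Big\rceil,\qquad\zeta_{j-1}=\frac{\zeta_j}{24a_j}.$$

Let $\xi(\zeta)=\zeta_1/2$. Next set $\varepsilon_k=\varepsilon$ and define, for $j=k,\dots,2$,

$$p_j=\lceil1/\xi(\varepsilon_j)\rceil,\qquad\varepsilon_{j-1}=\frac{\varepsilon_j}{2p_j}.$$

Let $\mathcal Z=\{\varepsilon_1,\dots,\varepsilon_k\}$, and let $\mathcal A$ be the set of all integers $a_j$ arising from the values $\zeta\in\mathcal Z$. These choices depend only on $k$ and $\varepsilon$. So do the constants $C$ below, which may change from line to line, and so does the meaning of "large $M$".

### 4.1 A well-mixing subset

For $S\subseteq X$ and nonempty $J\subseteq[k]$, join two arms of $S$ if they share an $i$-cell for some $i\in J$. Call the connected components *$J$-components*, and let $m_J(S)$ be the size of the largest one.

Choose a nonempty $S\subseteq X$ that maximizes $|S|\prod_Jm_J(S)^{-\eta}$, and write $m_J=m_J(S)$. Comparison with $X$ gives $|S|\ge M^{-\varepsilon}|X|$. Each $m_J(\cdot)$ is monotone, so comparison with a subset gives

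$$S'\subseteq S,\quad m_I(S')\le v\qquad\Longrightarrow\qquad|S'|\le(v/m_I)^\eta\,|S|. \tag{2}$$

From now on, components are those of $S$. For $W\subseteq S$, let $F_J$ be the $W\times W$ matrix whose $(x,y)$ entry is $1/m_J$ if $x$ and $y$ lie in the same $J$-component, and $0$ otherwise. Its row sums are at most $1$, and $F_J^2\le F_J$ entrywise.

**Lemma 4.2.** *There is $W\subseteq S$ with $|W|\ge|S|/2$ such that:*

*(a) every $i$-cell that meets $W$ contains at least $m_{\{i\}}/C$ arms of $W$;*

*(b) for all nonempty $K,K'\subseteq[k]$, $a\in\mathcal A$ and $x\in W$,*

$$\big[(F_KF_{K'})^aF_K\big](x,x)\le\frac{C\,M^{1/(\eta a)}}{m_{K\cup K'}}.$$

*Proof.* Let $\beta=\frac12(4^k|\mathcal A|+2k)^{-1}$. Fix a triple $(K,K',a)$ and put

$$I=K\cup K',\qquad\kappa=\tfrac18M^{-1/a},\qquad v=(\beta\kappa/2)^{1/\eta}\,m_I.$$

Form a bipartite multigraph whose left vertices are the $K$-components and whose right vertices are the $K'$-components. Each arm of $S$ is an edge between the two components that contain it. Give a vertex $u$ the weight $m(u)=m_K$ on the left and $m(u)=m_{K'}$ on the right. Its degree is at most $m(u)$.

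*Deleting arms.* A *cluster* is a nonempty set of at most $v$ edges that has degree at least $\kappa m(u)$ at every vertex $u$ it touches. While a cluster $E$ remains, record it and delete all edges at its vertices. This deletes at most $2|E|/\kappa$ edges. The recorded clusters are vertex-disjoint, so their union $S'$ has $m_I(S')\le v$. By (2), the total number of deleted edges is at most $(2/\kappa)(v/m_I)^\eta|S|=\beta|S|$. Do this for every triple.

Next, for each $i$, delete the $i$-cells that have at most $\beta^{1/\eta}m_{\{i\}}$ arms in $S$. By (2), this costs at most $k\beta|S|$ arms in all. Finally, as long as some cell retains a positive fraction less than $\beta$ of its arms in $S$, delete the rest of that cell. This also costs at most $k\beta|S|$ arms.

The remaining set $W$ has at least $|S|/2$ arms, satisfies (a), and contains no cluster for any triple.

*Mixing.* Fix a triple again, and keep only the edges in $W$. For a function $h\ge0$ on one side of the graph, define $h'$ on the other side by

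$$h'(u')=\frac1{m(u')}\sum_{\text{edges }uu'}h(u).$$

Write $\|h\|^2=\sum_um(u)h(u)^2$, and suppose that $\sum_um(u)h(u)\le1$. The same bound then holds for $h'$. We have

$$\|h'\|^2=\sum_{\text{edges }uu'}h(u)h'(u').$$

Edges with $h(u)\le1/v$ contribute at most $1/v$ to this sum. So do edges with $h'(u')\le1/v$. There are at most $v$ other edges, since the sum of $h(u)$ over all edges is at most $1$.

No subset of these other edges is a cluster. We can therefore exhaust them by repeatedly choosing a vertex $u$ of positive degree less than $\kappa m(u)$, and removing its edges and charging them to $u$. By Cauchy–Schwarz, the edges charged to either side contribute at most $\sqrt\kappa\,\|h\|\|h'\|$. Hence $\|h'\|^2\le2/v+2\sqrt\kappa\,\|h\|\|h'\|$, which implies

$$\|h'\|^2\le\frac4v+4\kappa\|h\|^2.$$

Start from $h_0=\mathbf 1_u/m_K$, where $u$ is the $K$-component of $x$, and iterate $a$ times. Since $\|h_0\|\le1$ and $v\le M$, we get $\|h_a\|^2\le8/v+1/M\le9/v$. The map $h\mapsto h'$ is self-adjoint for the weights $m(u)$, so

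$$\|h_a\|^2=h_{2a}(u)=\big[(F_KF_{K'})^aF_K\big](x,x).$$

This proves (b). ∎

### 4.2 Interaction operators

Restrict all cells to $W$, and work in the Euclidean space with basis $e_{x,s}$, where $x\in W$ and $s\in\{0,\dots,k\}$. Given weights $w\in[0,1]^W$ and a ridge parameter $\sigma>0$, associate with each $i$-cell $U$ the vector

$$g_U=\sum_{x\in U}\big(w_x\phi_i(x)\,e_{x,0}+\sigma\,e_{x,i}\big).$$

These vectors are linearly independent for every $w$.

For $J\subseteq[k]$, let $V_J$ be the span of the $g_U$ over all $i$-cells with $i\in J$. Let $\Pi_J$ be the orthogonal projection onto $V_J^\perp$, so that $\Pi_\emptyset=\mathrm{Id}$. Define

$$\Gamma_K=\sum_{J\subseteq K}(-1)^{|K\setminus J|}\,\Pi_J,\qquad\text{so that}\qquad\Pi_J=\sum_{K\subseteq J}\Gamma_K.$$

Each $\Gamma_K$ is symmetric, has norm at most $2^k$, and depends continuously on $w$. For nonempty $K$, it is block-diagonal with respect to the $K$-components. Also, $-\Gamma_{\{i\}}$ is the projection onto $V_{\{i\}}$.

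**Lemma 4.3.** *For $|I|\ge2$,*

$$\Gamma_I+\Gamma_I^2=Z_I,\qquad\text{where}\quad Z_I=\sum_{K,K'\subsetneq I:\ K\cup K'=I}\Gamma_K\Gamma_{K'}.$$

*Proof.* Expand the identity $\Pi_J=\Pi_J^2$ for every $J$, and apply Möbius inversion. This gives $\Gamma_I=\sum_{K\cup K'=I}\Gamma_K\Gamma_{K'}$. The terms with $K=I$ or $K'=I$ add up to $\Gamma_I\Pi_I+\Pi_I\Gamma_I-\Gamma_I^2$. For $J\subseteq I$ we have $\Pi_J\Pi_I=\Pi_I$, so $\Gamma_I\Pi_I=\Pi_I\Gamma_I=0$. ∎

A small eigenvalue of $Z_I$ corresponds to an eigenvalue of $\Gamma_I$ near $0$ or near $-1$. We will control the second case by lowering $\sigma$ gradually. Put $\rho=2^{-k-4}$ and $\sigma_t=(k/\rho)(1+\rho)^{-t}$. Let $\Sigma$ consist of $\sigma_0,\sigma_1,\dots$, up to the first value $\sigma_*\le1/(kM^2)$. Then $|\Sigma|\le C\log M$.

**Lemma 4.4.** *For every $w$ and $|I|\ge2$, we have $\|\Gamma_I(\sigma_0)\|\le\frac18$ and $\|\Gamma_I(\sigma_{t+1})-\Gamma_I(\sigma_t)\|\le\frac18$.*

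*Proof.* Suppose that $V'=BV$, where both $B$ and $B^{-1}$ are within $\rho$ of $\mathrm{Id}$. The projections $P,P'$ onto $V,V'$ satisfy $\|(\mathrm{Id}-P')P\|\le\rho$ and $\|(\mathrm{Id}-P)P'\|\le\rho$. Hence $\|P-P'\|\le2\rho$. Applying such a map $B$ to all the $V_J$ therefore changes $\Gamma_I$ by at most $2^{k+1}\rho=\frac18$.

For the second claim, let $B$ divide the coordinates with $s\ge1$ by $1+\rho$.

For the first, note that at $w=0$ the spaces $V_{\{i\}}$ are mutually orthogonal, so $\Gamma_I=0$. The spaces at $w$ are obtained from these by $B=\mathrm{Id}+E/\sigma_0$, where $Ee_{x,i}=w_x\phi_i(x)e_{x,0}$ for $i\ge1$ and $Ee_{x,0}=0$. Here $\|E\|\le\sqrt k$ and $B^{-1}=\mathrm{Id}-E/\sigma_0$. ∎

### 4.3 Choosing the weights

We now choose $w$ so that the eigenvectors of $\Gamma_K$ with non-negligible eigenvalues are spread out. For $\zeta\in\mathcal Z$ and $j\in[k]$, put

$$\lambda_j=(10\cdot6^k)^{j-1}M^{-\zeta_1},\qquad\chi_j(\tau)=\min\big\{1,\max\{0,|\tau|/\lambda_j-1\}\big\}.$$

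Thus $\chi_j(\tau)=0$ for $|\tau|\le\lambda_j$, and $\chi_j(\tau)=1$ for $|\tau|\ge2\lambda_j$. For large $M$,

$$2\lambda_k\le M^{-\xi(\zeta)}\le\tfrac14. \tag{3}$$

For nonempty $K$, let $H_K=\chi_{|K|}(\Gamma_K)$. This positive semidefinite matrix depends on $w$, $\sigma$ and $\zeta$. Note that $H_{\{i\}}=-\Gamma_{\{i\}}$. Let $P$ be the projection onto $V_{[k]}$ at $\sigma=\sigma_*$. Its trace is at most $kn$.

Define the *load* $\Lambda_x(w)$ of an arm $x$ as the largest of the numbers

$$\frac{|W|}{4kn}\,\langle e_{x,0},Pe_{x,0}\rangle\qquad\text{and}\qquad m_KM^{-\zeta_{|K|}}\,\langle e_{x,s},H_Ke_{x,s}\rangle, \tag{4}$$

over all $\zeta\in\mathcal Z$, $\sigma\in\Sigma$, nonempty $K$, and $s\in\{0,\dots,k\}$.

**Lemma 4.5.** *For large $M$ there is $w$ such that every arm has $\Lambda_x\le2$, and $w_x=1$ whenever $\Lambda_x\le1$.*

*Proof.* The loads are continuous in $w$. By Brouwer's theorem, there is $w\in[0,1]^W$ with

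$$w_x=\min\big\{1,\max\{0,2-\Lambda_x(w)\}\big\}\qquad\text{for all }x.$$

The second claim follows. For the first, suppose that one of the numbers (4) exceeds $2$. Then $w_x=0$.

Suppose that this number is taken at the coordinate $(x,0)$. The vector $e_{x,0}$ is orthogonal to every $g_U$. It is therefore annihilated by $P$, and by $\Gamma_K$ and $H_K$ for every nonempty $K$. So the number is $0$, a contradiction.

Suppose instead that it is taken at $(x,i)$ with $i\ge1$, and let $U$ be the $i$-cell of $x$. For $y\in U$, exchanging the coordinates $(x,i)$ and $(y,i)$ fixes every generator. Hence the number has the same value at $(y,i)$, and $w$ vanishes on all of $U$.

Now $g_U$ is supported on $U\times\{i\}$, where every other generator vanishes. On these coordinates, $\Pi_J$ subtracts the average if $i\in J$, and is the identity otherwise. So $\Gamma_K$ vanishes there unless $K=\{i\}$. For $K=\{i\}$, the number equals $m_{\{i\}}M^{-\zeta_1}/|U|$, which is at most $CM^{-\zeta_1}$ by Lemma 4.2(a). This is again a contradiction. ∎

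Fix these weights. For any polynomial $Q$ we have $Q(\Gamma_K)H_K=H_K^{1/2}Q(\Gamma_K)H_K^{1/2}$. Cauchy–Schwarz and the block structure give

$$\big|\langle e_{x,s},Q(\Gamma_K)H_K\,e_{y,s'}\rangle\big|\le2\,\|Q(\Gamma_K)\|\,M^{\zeta_{|K|}}\,F_K(x,y). \tag{5}$$

It remains to show that few arms were down-weighted. This is the crux of the argument.

**Lemma 4.6.** *For all $\zeta\in\mathcal Z$, $\sigma\in\Sigma$ and $I$ with $|I|=j\ge1$,*

$$\operatorname{tr}H_I\le C\log M\cdot M^{\zeta_j/2}\,|W|/m_I.$$

*Proof.* For $I=\{i\}$, the trace is the number of $i$-cells, and Lemma 4.2(a) applies. Let $j\ge2$. Put $a=a_j$, $\lambda=\lambda_{j-1}$ and $G_K=\Gamma_KH_K$.

*Step 1: $Z_I$ is close to a matrix of low rank.* Consider a pair $K,K'$ in the sum defining $Z_I$. By (5), the inequality $F_J^2\le F_J$, and Lemma 4.2(b),

$$\operatorname{tr}(G_KG_{K'}G_{K'}G_K)^a\le CM^{4a\zeta_{j-1}}\sum_{x\in W}\big[(F_KF_{K'})^aF_K\big](x,x)\le CM^{4a\zeta_{j-1}+1/(\eta a)}\,\frac{|W|}{m_I}.$$

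The left side is the sum of the $2a$-th powers of the singular values of $G_KG_{K'}$. Since $\lambda\ge M^{-\zeta_{j-1}}$, the number of singular values above $\lambda$ is at most

$$CM^{6a\zeta_{j-1}+1/(\eta a)}\,\frac{|W|}{m_I}\le CM^{\zeta_j/2}\,\frac{|W|}{m_I}.$$

Moreover, $\|\Gamma_K-G_K\|\le2\lambda$, and likewise for $K'$. Hence $\|\Gamma_K\Gamma_{K'}-G_KG_{K'}\|\le4\cdot2^k\lambda$. There are at most $3^k$ pairs. Therefore $Z_I$ is within $5\cdot6^k\lambda=\lambda_j/2$ of a matrix of rank at most

$$\nu=CM^{\zeta_j/2}\,|W|/m_I.$$

*Step 2: eigenvalues that are at least $-\frac12$.* If $\tau\ge-\frac12$ and $|\tau|>\lambda_j$, then $|\tau+\tau^2|>\lambda_j/2$. By Lemma 4.3 and Step 1, $\Gamma_I$ has at most $\nu$ such eigenvalues. This holds at every $\sigma\in\Sigma$.

*Step 3: eigenvalues below $-\frac12$.* Let $\nu_t$ be their number at $\sigma_t$. Lemma 4.4 gives $\nu_0=0$. By the same lemma and Weyl's inequality, $\nu_{t+1}$ is at most the number of eigenvalues below $-\frac38$ at $\sigma_t$. Those in $[-\frac12,-\frac38)$ were counted in Step 2, by (3). So $\nu_{t+1}\le\nu_t+\nu$.

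In all, $\Gamma_I$ has at most $|\Sigma|\,\nu$ eigenvalues outside $[-\lambda_j,\lambda_j]$. This number bounds $\operatorname{tr}H_I$. ∎

**Corollary 4.7.** *For large $M$, at least half of the arms in $W$ have $w_x=1$.*

*Proof.* Bound each load by the sum of the numbers (4), and sum over $x$. The terms involving $P$ contribute at most $|W|/4$. By Lemma 4.6, each of the at most $C\log M$ triples $(\zeta,\sigma,K)$ contributes at most $C\log M\cdot M^{-\zeta_{|K|}/2}|W|$. Hence $\sum_x\Lambda_x\le|W|/2$ for large $M$. An arm with $w_x<1$ has $\Lambda_x>1$. ∎

### 4.4 Bounding the row sums

From here on, $\sigma=\sigma_*$.

**Lemma 4.8.** *If $|I|=j\ge1$, then $\|\Gamma_I\|_\infty\le CM^{\varepsilon_j}$.*

*Proof.* We use induction on $j$. At step $j$ we take $\zeta=\varepsilon_j$ in the definition of $H_I$, so that $\zeta_j\le\varepsilon_j$. For $j=1$ we have $\Gamma_I=-H_I$, and (5) gives the claim.

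Let $j\ge2$ and $p=p_j$. Near $0$, the map $\tau\mapsto\tau+\tau^2$ has the analytic inverse $z\mapsto(\sqrt{1+4z}-1)/2$. Let $Q_0$ be the Taylor polynomial of degree $p$ of this inverse. Then the polynomial $Q(\tau)=\tau-Q_0(\tau+\tau^2)$ is divisible by $\tau^{p+1}$. By Lemma 4.3,

$$\Gamma_I=Q_0(Z_I)+Q(\Gamma_I)H_I+Q(\Gamma_I)(\mathrm{Id}-H_I).$$

For the first term, induction gives $\|Z_I\|_\infty\le CM^{2\varepsilon_{j-1}}$. Hence $\|Q_0(Z_I)\|_\infty\le CM^{2p\varepsilon_{j-1}}=CM^{\varepsilon_j}$.

The second term has absolute row sums at most $CM^{\varepsilon_j}$, by (5).

By (3), the third term involves only eigenvalues with $|\tau|\le M^{-\xi(\varepsilon_j)}$. Its spectral norm is therefore at most $CM^{-(p+1)\xi(\varepsilon_j)}\le C/M$. The dimension is at most $(k+1)M$, so its absolute row sums are at most $C$. ∎

*Proof of Lemma 4.1.* Let $Y=\{x\in W:w_x=1\}$. Then $|Y|\ge|W|/2\ge\frac14M^{-\varepsilon}|X|$. For $x\in Y$, define

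$$c(x,y)=w_y\,\langle e_{x,0},Pe_{y,0}\rangle\quad\text{for }y\in W,$$

and $c(x,y)=0$ for other $y$.

Since $P=-\sum_{K\ne\emptyset}\Gamma_K$, Lemma 4.8 gives $\sum_y|c(x,y)|\le CM^\varepsilon$. Since $P$ is positive semidefinite and all loads are at most $2$,

$$|c(x,y)|\le\frac{8kn}{|W|}\le\frac{16kM^\varepsilon n}{|X|}.$$

Also, $\sum c(x,y)^2\le\operatorname{tr}P^2\le kn$.

It remains to check property 1. Take $\theta\in[-1,1]^n$. Let $u=\sum_U\theta_{j(U)}g_U$, where $j(U)$ is the value of $j_i$ on the $i$-cell $U$. The coordinate of $u$ at $(y,0)$ is $w_y\langle\theta,\psi(y)\rangle$. Its other coordinates have Euclidean norm at most $\sigma_*\sqrt{kM}\le1/M$. Reading the identity $u=Pu$ at $(x,0)$, for $x\in Y$, gives

$$\Big|\Big\langle\theta,\ \psi(x)-\sum_yc(x,y)\psi(y)\Big\rangle\Big|\le\frac1M.$$

Now maximize over $\theta$. ∎

## 5 Regret bounds

Suppose that $\mu$ is uniformly within $\delta$ of $\langle\theta,\psi(\cdot)\rangle$, where $\|\theta\|_\infty\le1$. Properties 1 and 2 of Theorem 1.6 give

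$$\Big|\mu(x)-\sum_yc(x,y)\mu(y)\Big|\le(A+1)\delta+\frac1M. \tag{6}$$

### 5.1 Sparse features: proof of Theorem 1.5

We may assume $n\le T$, since otherwise the bound is trivial. Group the arms by the indices $j_i(x)$ and by the values $\phi_i(x)$ rounded down to multiples of $1/T$. Keep one arm from each group. This leaves a set $X'$ of at most $M=(3T^2)^k$ arms, and adds at most $2\delta T+k$ to the regret.

Let $A\ge1$ be given by Theorem 1.6 with exponent $\varepsilon/(4k)$, so that $A\le CT^{\varepsilon/2}$. Put

$$A'=(2\log_2M+1)A,\qquad\alpha=(A'nT)^{-1/2},\qquad\gamma=\alpha A'n.$$

If $\gamma>\frac14$ the bound is again trivial, so assume $\gamma\le\frac14$. In round $t$, the algorithm proceeds as follows.

1. Form $p_t(x)\propto\exp\big(\alpha\sum_{s<t}\hat\mu_s(x)\big)$ and $\tilde p_t=(1-\gamma)p_t+\gamma/|X'|$.
2. Split $X'$ into at most $2\log_2M+1$ classes, on each of which $\tilde p_t$ varies by a factor of at most $2$. This is possible because $\tilde p_t\ge M^{-2}$.
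3. Apply Theorem 1.6 to each class. Let $\pi_t$ be the average of the designs. Let $c_t$ collect the coefficients, with zeros between different classes.
4. Play $x_t\sim q_t=(1-\gamma)\tilde p_t+\gamma\pi_t$, observe the payoff $r_t$, and set $\hat\mu_t(x)=c_t(x,x_t)\,r_t/q_t(x_t)$.

Property 3 gives $\alpha|\hat\mu_t|\le\alpha A'n/\gamma=1$. Under this condition, the standard analysis of exponential weights (Auer et al., 2002) gives, for every $x\in X'$,

$$\sum_t\hat\mu_t(x)-\sum_t\langle p_t,\hat\mu_t\rangle\le\frac{\ln M}{\alpha}+\alpha\sum_t\langle p_t,\hat\mu_t^2\rangle.$$

If $x$ and $y$ lie in one class, then $q_t(y)\ge\frac12(1-\gamma)^2p_t(x)\ge p_t(x)/4$. By property 4, conditionally on the past,

$$\mathbb E\,\langle p_t,\hat\mu_t^2\rangle\le\sum_{x,y}\frac{p_t(x)\,c_t(x,y)^2}{q_t(y)}\le4A'n.$$

The conditional bias of each $\hat\mu_t(x)$ is bounded by (6). Playing from $q_t$ instead of $p_t$ costs at most $2\gamma$ per round. The regret on $X'$ is therefore at most

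$$(\ln M+6)\sqrt{A'nT}+2(A+1)\delta T+2.\qquad∎$$

### 5.2 Worst-case regret: proof of Theorem 1.2

We may assume $c\le T$. Apply Fact 3.1 with $\delta=(c/T)^{1/(d+2)}$. Then $n\le kc\,\delta^{-d}=k\delta^2T$, and the misspecification is $k\delta$. Theorem 1.5 gives regret at most $CT^\varepsilon\delta T$, as claimed. Restarting in phases of doubling length removes the need to know $T$. ∎

*Remark.* The same argument handles higher smoothness. Suppose that each $f_i$ is a known map $X\to[0,1]^d$ followed by an unknown function in the unit Hölder ball of order $s>0$. Taylor expansion on cubes of side $h$ gives features of bounded sparsity, with $n=O(h^{-d})$ and misspecification $O(h^s)$. Theorem 1.5 then gives regret $O(T^{(d+s)/(d+2s)+\varepsilon})$ on any set of arms, with a constant depending on $k,d,s,\varepsilon$.

### 5.3 Optimality for each tuple of metrics: proof of Theorem 1.3

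For the lower bound, choose $i$ attaining the maximum in the definition of $d$, and set the other summands to zero. After identifying arms at $\mathcal D_i$-distance zero, this is Lipschitz MAB on a compact metric space. Theorem 1.1 applies.

For the upper bound, choose $d'>d$ with $\frac{d'+1}{d'+2}<\gamma$. We first show that each $(X,\mathcal D_i)$ is a countable union of sets of covering dimension less than $d'$. The argument is familiar from the theory of packing dimension (Falconer, 2003).

Let $O$ be the union of all open sets that have such a countable cover. By separability, $O$ has one as well. Suppose that $X\setminus O$ is nonempty. By the definition of $\mathtt{MaxMinCOV}$, there is an open $O'$ such that $O'\setminus O$ is nonempty and has covering dimension less than $d'$. Then $O'$ has such a cover, so $O'\subseteq O$, a contradiction.

Let $X^{(j)}$ be the set of arms that, for every $i$, lie in one of the first $j$ sets of the $i$-th cover. These sets increase to $X$, and $N_r(X^{(j)},\mathcal D_i)\le c_jr^{-d'}$ for some constants $c_j$.

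Phase $\ell$ of the algorithm lasts $2^\ell$ rounds. It runs the algorithm of Theorem 1.2 on $X^{(j)}$, for the largest $j\le\ell$ such that $c_j\le\ell$ and $X^{(j)}\ne\emptyset$. If there is no such $j$, it plays arbitrarily.

By compactness, $\mu$ has an optimal arm, and this arm is available in all but finitely many phases. Each phase in which it is available has regret at most $C\ell\,2^{\ell(\frac{d'+1}{d'+2}+\varepsilon)}$. For small enough $\varepsilon$, summing over phases gives $O_\mu(T^\gamma)$. ∎

### 5.4 Benign instances: proof of Theorem 1.4

We may assume that $T$ is large in terms of $k$. Partition $X$ at scale $1/T$ in each metric, and round each $\phi_i$ down to a multiple of $1/T$. Keep one arm for each resulting combination. This leaves a set $Y_0$ of at most $M=((2T)^b\cdot3T)^k$ arms. Its best arm $x^*$ is within $2k/T$ of optimal.

Let $A\ge1$ be given by Theorem 1.6, with an exponent small enough that $A^{b+2}\ln M\le CT^{\varepsilon/2}$.

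Phase $j=0,1,\dots$ has an active set $Y_j$ and a precision $r=2^{-j}$. Build features on $Y_j$ by Fact 3.1 with $\delta=r/(16kA)$, and let $n_j$ be their dimension. Take $\pi$ and the coefficients $c(x,y)$ from Theorem 1.6. Play

$$s_j=\big\lceil C_0A^2n_j\,r^{-2}\ln M\big\rceil$$

independent arms from $\pi$, where $C_0$ is a large absolute constant. Estimate $\mu(x)$ by the average of $c(x,x_t)\,r_t/\pi(x_t)$ over the phase, where $r_t$ is the observed payoff. Let $Y_{j+1}$ consist of the active arms whose estimate is within $r$ of the largest.

Every phase that starts has $r\ge1/(2\sqrt T)$. So by (6), the bias is at most $r/8+1/M\le r/4$. Each summand is bounded by $An_j$ and has second moment at most $A^2n_j$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$, all estimates in all completed phases are accurate to within $r/2$. The complementary event adds at most $1$ to the regret.

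When the estimates are accurate, $x^*$ is never eliminated, and every arm of $Y_j$ is within $4r$ of $x^*$ in payoff. Hence $Y_j\subseteq X_{r'}$ for $r'=\min\{1,5r\}$. The hypothesis and the doubling property give

$$n_j\le kc\,r^{-z}(160kA)^b,\qquad\text{so}\qquad s_j\le CT^{\varepsilon/2}c\,r^{-z-2}.$$

The regret of phase $j$ is at most

$$5r\min\{T,s_j\}\le5r\,T^{\frac{z+1}{z+2}}s_j^{\frac1{z+2}}\le C\,c^{\frac1{z+2}}\,T^{\frac{z+1}{z+2}+\frac\varepsilon2}.$$

There are $O(\log T)$ phases, and the theorem follows. ∎

## 6 Conclusions

A fixed number of similarity structures can be added together, on an arbitrary set of arms, without raising the regret exponent. The reason is that sparse features admit designs that have low variance and barely amplify misspecification.

Three questions remain. First, can the factor $M^\varepsilon$ in Theorem 1.6 be replaced by a power of $\log M$, and what is the right dependence on $k$? Second, can such designs be computed in time polynomial in $|X|$ for fixed $k$? Third, sparse features such as tile codings are common in reinforcement learning, where the factor $\sqrt n$ is also an obstacle. It would be interesting to know whether stable designs remove it there.
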